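# A sharp smoothing threshold for the smooth perceptron algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

The smooth perceptron algorithm of Soheili and Peña solves a feasible system $A^{\mathrm T}y>0$, where $A$ has $n$ unit columns and margin $\rho$. Its iteration bound improves as the initial smoothing parameter $\mu_0$ decreases. We determine how far $\mu_0$ can be decreased. For each fixed $\mu_0<3/2$ we construct systems of size polynomial in $1/\rho$ on which the algorithm takes $\Omega(1/\rho^2)$ iterations, the worst-case order of the classical perceptron. This disproves the bound $2\sqrt{\log n}/\rho-1$ stated for $\mu_0=1$ in the 2011 manuscript. For each fixed $\mu_0\ge 3/2$ we prove the bound $\sqrt{2\mu_0\log n+O(1)}/\rho$ and show that its leading constant is exact. Thus the best constant over all fixed $\mu_0$ is $\sqrt3$. The $\Omega(1/\rho^2)$ bound also holds for the momentum method of Ji, Srebro and Telgarsky with any constant step size above $4/3$.

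**Key words:** perceptron algorithm, smoothing, acceleration, lower bound, edge of stability

## 1 Introduction

Let $A=[a_1\ \cdots\ a_n]\in\mathbb R^{m\times n}$ have columns of unit Euclidean norm, and suppose that the system

$$A^{\mathrm T}y>0 \tag{1}$$

is feasible. With $\Delta_n$ the standard simplex, the *margin* of (1) is

$$\rho(A):=\max_{\|y\|=1}\min_j a_j^{\mathrm T}y=\min_{x\in\Delta_n}\|Ax\|. \tag{2}$$

The classical perceptron solves (1) within $1/\rho(A)^2$ iterations [1, 10]. Using Nesterov's excessive gap technique [9], Soheili and Peña [12] designed a smooth variant with rate $O(\sqrt{\log n}/\rho(A))$. It replaces the most violated constraint by a softmax average whose temperature decreases from an initial value $\mu_0$. The constant in the rate is proportional to $\sqrt{\mu_0}$, so one would like to take $\mu_0$ small.

We show that the limit is $\mu_0=3/2$. At this value the algorithm needs at most $\sqrt{3\log n+O(1)}/\rho(A)$ iterations. At every smaller fixed value it can need $\Omega(1/\rho(A)^2)$ iterations, even when $m$ and $n$ are polynomial in $1/\rho(A)$ (see Theorems 1 and 2).

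The manuscript [12] takes $\mu_0=1$, so its Theorem 1 is false as stated, and no change of constant repairs it. The gap is in the last display of the proof of its Lemma 2. In the notation of Section 2, that display needs $\theta_k^2\le(1-\theta_k)\mu_k$, whereas the inequality verified there is weaker by a factor of two. The needed inequality holds for all $k$ exactly when $\mu_0\ge2$. Later treatments use such values and are unaffected. Ramdas and Peña [11] take $\mu_0=2$ and obtain $2\sqrt{2\log n}/\rho(A)$, and Wang et al. [13] take $\mu_0=4$.

Ji, Srebro and Telgarsky [5] analyze a closely related momentum method, whose connection with [12] is explained in [13]. Their step size corresponds to $\mu_0=2$, and their estimates yield the leading constant 2. Zhang et al. [15] show that normalized gradient descent tolerates arbitrarily large steps on separable data, and ask whether the method of [5] does too. We show that any constant step above $4/3$ costs that method its acceleration on (1).

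General lower bounds cannot detect this loss. The bound $\Omega(\min\{\log n,\rho^{-2}\})$ of [15] reaches $\rho^{-2}$ only with exponentially many constraints. For polynomial sizes, the number of matrix-vector products needed by the best algorithm is $\rho^{-2/3}$ up to logarithms [6, 7]; see [14] for randomized lower bounds for the associated games. Our bounds concern specific algorithms, like the counterexamples to acceleration of the heavy-ball method in [4, 8].

The location of the threshold has a familiar explanation. The smooth perceptron is a momentum method with step size $2/\mu_0$, and $4/3$ is the stability limit of Nesterov momentum on a quadratic of unit curvature as the momentum tends to one (see, e.g., [2]). Instability alone does not imply slowness here. The gradients are bounded, so an unstable coordinate can settle into a bounded oscillation that the growing iterates outrun. Accelerated methods are known to accumulate adversarial oracle errors [3], but our gradients are exact. The idea of our construction is to switch the oscillation on and off repeatedly, so that its bounded effects add up over $\Omega(\rho^{-2})$ cycles. The switching is done by a chain of repeated constraints. Chains are standard in lower bounds, and geometric multiplicities also appear in [15].

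Section 2 states the algorithm and the results. Section 3 rewrites the algorithm as a momentum method. Section 4 proves the lower bound, and Section 5 proves the upper bound and the exactness of its constant.

## 2 The smoothing threshold

**Assumption 1** *The columns of $A\in\mathbb R^{m\times n}$ have unit norm and (1) is feasible.*

For $\mu>0$, let $x_\mu(y)\in\Delta_n$ have entries proportional to $e^{-a_j^{\mathrm T}y/\mu}$. The following is the algorithm of [12] with $\mu_0$ left free. All arithmetic is exact.

**Smooth Perceptron Algorithm** with parameter $\mu_0>0$

> $y_0:=A\mathbf 1/n$; $\;x_0:=x_{\mu_0}(y_0)$;
>
> for $k=0,1,2,\dots$
>
> $\qquad\theta_k:=2/(k+3)$;
>
> $\qquad y_{k+1}:=(1-\theta_k)(y_k+\theta_kAx_k)+\theta_k^2Ax_{\mu_k}(y_k)$;
>
> $\qquad\mu_{k+1}:=(1-\theta_k)\mu_k$;
>
> $\qquad x_{k+1}:=(1-\theta_k)x_k+\theta_kx_{\mu_{k+1}}(y_{k+1})$.

Let $K(A,\mu_0)$ be the first $k$ with $A^{\mathrm T}y_k>0$. Our main theorem is the following.

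**Theorem 1** *For each $\mu_0\in(0,3/2)$ there are constants $c,C,\rho_0>0$ with the following property. For every $\rho\in(0,\rho_0]$ some matrix $A$ satisfies Assumption 1 and*

$$m\le C\rho^{-2},\qquad n\le\rho^{-C},\qquad \rho(A)\ge\rho,\qquad K(A,\mu_0)\ge c\rho^{-2}.$$

*Moreover, no nonnegative combination of the iterates $y_k$ with $k<c\rho^{-2}$ solves (1).*

The dimension of these examples grows with $1/\rho$, and the constant $c$ is very small. They therefore do not conflict with the experiments on random systems in [12].

The next theorem shows that the order $\rho^{-2}$ in Theorem 1 and the threshold $3/2$ are both exact. We write $u_+:=\max\{u,0\}$.

**Theorem 2** *There is an absolute constant $C_0$ such that, for every $\mu_0>0$ and every $A$ satisfying Assumption 1,*

$$K(A,\mu_0)\le\frac{\sqrt{2\mu_0\log n+C_0}}{\rho(A)}+\frac{(6-4\mu_0)_+}{\rho(A)^2}.$$

The first term cannot be improved either.

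**Theorem 3** *Let the supremum below range over all $A$ with $n$ columns that satisfy Assumption 1. Then*

$$\limsup_{n\to\infty}\ \sup_A\ \frac{K(A,\mu_0)\,\rho(A)}{\sqrt{\log n}}=\begin{cases}\sqrt{2\mu_0}&\text{if }\mu_0\ge3/2,\\ \infty&\text{if }0<\mu_0<3/2.\end{cases}$$

## 3 The smooth perceptron as a momentum method

Put

$$\eta:=\frac2{\mu_0},\qquad F(z):=\log\sum_je^{-a_j^{\mathrm T}z},\qquad z_k:=\frac{y_k}{\mu_k},\qquad g_k:=Ax_{\mu_k}(y_k)=-\nabla F(z_k).$$

Let $v_k:=Ax_k$ and $\hat v_k:=(1-\theta_k)v_k+\theta_kg_k$. The algorithm gives

$$y_{k+1}=(1-\theta_k)y_k+\theta_k\hat v_k,\qquad z_{k+1}=z_k+\frac{\theta_k}{\mu_{k+1}}\hat v_k. \tag{3}$$

By induction,

$$\mu_k=\frac{2\mu_0}{(k+1)(k+2)},\qquad v_k=\frac{2}{(k+1)(k+2)}\sum_{i=0}^k(i+1)g_i.$$

We shift time and write $z(t):=z_{t-1}$ and $g(t):=g_{t-1}$ for $t\ge1$. Then

$$z(1)=\frac{\eta A\mathbf 1}{2n},\qquad z(t+1)=z(t)+\frac{\eta}{t+2}\Big(\sum_{s=1}^ts\,g(s)+(t+1)g(t)\Big). \tag{4}$$

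Summing (4) gives

$$z(t)=z(1)+\eta\sum_{s<t}h(t,s)g(s),\qquad h(t,s):=s\sum_{l=s}^{t-1}\frac1{l+2}+\frac{s+1}{s+2}.$$

Define $\kappa(t,s):=s\,(\log(t/s))_+$. Comparing the harmonic sum with an integral yields

$$h(t,s)>0,\qquad |h(t,s)-\kappa(t,s)|\le2\qquad(1\le s<t). \tag{5}$$

Note that $0\le\kappa(t,s)\le(t-s)_+$. Also, $\kappa$ has slope at least $-1$ in $s$, and slope between $0$ and $1$ in $t$.

To see where the threshold comes from, suppose that $\eta g=-\lambda z$ along some coordinate. As $t\to\infty$, the differenced form of (4) tends to $z(t+1)=(1-\lambda)(2z(t)-z(t-1))$. This recursion has a growing alternating solution exactly when $\lambda>4/3$. The curvature of $F$ is at most one and can approach one. Hence such a $\lambda$ is available exactly when $\eta>4/3$, that is, when $\mu_0<3/2$.

The method of [5, Algorithm 1], with momentum $t/(t+1)$ and constant step size $\eta$, is

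$$z(0)=0,\qquad z(t+1)=z(t)+\eta\Big(g(t)+\frac1{t+1}\sum_{s=1}^ts\,g(s)\Big),\qquad g(t)=-\nabla F(z(t)). \tag{6}$$

The proof of Theorem 1 also gives the following.

**Corollary 1** *For each fixed $\eta>4/3$, the conclusion of Theorem 1 holds for the iterates (6).*

## 4 Proof of the main theorem

Fix $\eta>4/3$. The columns of $A$ will form groups $0,1,\dots,N$, which take turns carrying the softmax weight. All groups share one coordinate, which is unstable while an even group is active and stable while an odd group is active. An even group therefore ends its turn with an oscillation under way, and this delays the transfer of weight to its successor. An odd group ends its turn almost at rest, so the delay is never repaid.

We offset the delays by adding a positive diagonal to the Gram matrix of the groups. That diagonal creates a margin of order $N^{-1/2}$, while the algorithm needs order $N$ iterations to pass through the groups.

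We choose $\varepsilon>0$ small depending on $\eta$, then an integer $P$ large, and finally an integer $N$ large. Constants in $O(\cdot)$ are absolute. The symbol $o(1)$ denotes a quantity that tends to zero as $P\to\infty$, uniformly in all sufficiently large $N$, all indices and times, and the vector $\xi$ introduced below. Square brackets around a statement denote its indicator.

### 4.1 The system

**The shared coordinate.** Assume $4/3+3\varepsilon\le\eta$. Choose $\sigma_0,\sigma_1>0$ so that $e^{2\sigma_0\sqrt\varepsilon}$ and $e^{2\sigma_1\sqrt\varepsilon}$ are rational and

$$\tfrac43+\varepsilon\le\sigma_0^2\le\tfrac43+2\varepsilon,\qquad \tfrac43-2\varepsilon^2\le\sigma_1^2\le\tfrac43-\varepsilon^2 .$$

Set $\sigma_j:=\sigma_0$ for even $j$ and $\sigma_j:=\sigma_1$ for odd $j$. Define

$$J(f):=\log\frac{\cosh\sigma_0f}{\cosh\sigma_1f},\qquad S(r):=\frac1{1+e^{-r}},\qquad \Gamma:=\int_{-50-J(\varepsilon/4)}^{-50}S(r)\,dr .$$

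The function $J$ increases on $[0,\infty)$, and $J(5\sqrt\varepsilon)\le1/4$ for small $\varepsilon$. Thus $0<\Gamma<1/4$. The number $\Gamma$ does not depend on $P$ or $N$.

**The schedule.** Put

$$\tau:=2P^2,\qquad R:=\lceil P^{5/4}\rceil,\qquad M:=2\lceil\log N\rceil,$$

$$t_0:=1,\qquad t_j:=(P^2M+j-1)\tau\quad(1\le j\le N+1),\qquad T:=t_{N-M}.$$

For large $N$ we have $M\ge P^2$, $N\ge P^4M^2$ and $N\le T\le N^2$. Group $j$ is meant to be active during $I_j:=\{t_j,\dots,t_{j+1}-1\}$. Define

$$B_j:=\sum_{s\in I_j}s,\qquad W_j(t):=\sum_{s\in I_j}\kappa(t,s),\qquad V_j(t):=\frac{W_j(t)}{W_j(t_{j+1})}.$$

Comparison with integrals gives $W_0(t)=t^2/4+O(t)$ for $t\le t_1$, and $W_j(t_{j+1})=(1+o(1))\tau^2/2$ for $j\ge1$. In particular,

$$|I_j|^2/5\le W_j(t_{j+1})\le|I_j|^2\qquad(0\le j\le N). \tag{7}$$

**The Gram matrix.** Let

$$d:=\frac1{P\tau},\qquad\gamma:=\frac d{2M+1},\qquad d_0:=\frac{t_1}{PB_0}=\frac{2}{P(t_1-1)}.$$

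Define a symmetric matrix $Q^*$, indexed by $0,\dots,N$, by

$$Q^*_{00}:=d_0,\qquad Q^*_{0j}:=0,\qquad Q^*_{ij}:=d\,[i=j]-\gamma\,[|i-j|\le M]\qquad(i,j\ge1).$$

It is diagonally dominant with positive diagonal, hence positive semidefinite. For $\xi=(\xi_0,\dots,\xi_N)\in[\Gamma/4,1]^{N+1}$ put

$$Q:=Q^*+\operatorname{diag}\Big(\frac{\xi_j}{W_j(t_{j+1})}\Big),\qquad \nu:=\frac{\Gamma}{16N\tau^2}.$$

By (7), $\sum_jW_j(t_{j+1})/\xi_j\le4(t_1^2+N\tau^2)/\Gamma\le1/(2\nu)$. The Cauchy–Schwarz inequality then gives $Q\succeq2\nu\mathbf 1\mathbf 1^{\mathrm T}$. So there are vectors $b_0,\dots,b_N\in\mathbb R^{N+1}$ with

$$b_i^{\mathrm T}b_j=Q_{ij}-\nu,$$

and every convex combination of them has squared norm at least $\nu$. For large $P$ we also have $\|b_j\|^2\le Q_{jj}\le\varepsilon$.

**The columns.** Put $\omega_0^*:=PM+d_0W_0(t_1)$, and $\omega_j^*:=P(M+1-j)_+$ for $j\ge1$. Choose numbers

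$$\omega_j=\omega_j^*+\tfrac\Gamma2[j\text{ odd}]+o(1),$$

independent of $\xi$, such that both $n_j^\pm:=\exp(P+\omega_j\pm\sigma_j\sqrt\varepsilon)$ are integers. To do so, multiply the numerator and the denominator of $e^{2\sigma_j\sqrt\varepsilon}$ by the same suitable integer. The rounding error in $\omega_j$ is $o(1)$ because of the term $P$.

Let $c_j:=(\eta-\|b_j\|^2-\sigma_j^2)^{1/2}$. For each sign, group $j$ contains $n_j^\pm$ copies of each of the unit vectors

$$\eta^{-1/2}(b_j,\pm\sigma_j,c_j),\qquad \eta^{-1/2}(b_j,\pm\sigma_j,-c_j).$$

This defines a matrix $A=A(\xi)$ that satisfies Assumption 1. Since $\omega_0^*=PM+O(t_1/P)$, we have

$$m=N+3,\qquad \log n=O(P^3\log N),\qquad\rho(A)^2\ge\nu/\eta. \tag{8}$$

**The run on $A$.** By symmetry, the last coordinate of $z(t)$ is always zero. Write $z(t)=\sqrt\eta\,(z'(t),\ \sqrt\varepsilon+\zeta(t),\ 0)$. Let $p_j(t)$ be the total softmax weight of group $j$ at time $t$, and let $\bar p_j$ be the fraction of columns in group $j$. Then

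$$z'(t)=\sum_iX_i(t)b_i,\qquad X_i(t):=\tfrac12\bar p_i+\sum_{s<t}h(t,s)p_i(s).$$

The term $-\nu$ in $b_i^{\mathrm T}b_j$ affects all groups equally, so

$$p_j(t)\propto e^{\ell_j(t)}\cosh(\sigma_j\zeta(t)),\qquad \ell_j(t):=\omega_j-\sum_iQ_{ji}X_i(t). \tag{9}$$

The shared coordinate of $\sqrt\eta\,g(t)$ is $-\lambda_t\zeta(t)$, where

$$\lambda_t:=\sum_jp_j(t)\,\frac{\sigma_j\tanh(\sigma_j\zeta(t))}{\zeta(t)},$$

extended by continuity at $\zeta(t)=0$. Differencing (4) gives $\zeta(2)=(1-\lambda_1)\zeta(1)$ and, for $t\ge2$,

$$(t+2)\zeta(t+1)=-\alpha_t\zeta(t)+\beta_t\zeta(t-1), \tag{10}$$

where $\alpha_t:=(2t+1)\lambda_t-(2t+3)$ and $\beta_t:=t\lambda_{t-1}-(t+1)$. These formulas show that each $p_j(t)$ is continuous in $\xi$.

### 4.2 Keeping the run on schedule

We measure deviations from the schedule by

$$E_j(t):=\sum_{i\ge j}p_i(t)-[t\ge t_j]\quad(0\le j\le N+1),\qquad \Phi_j:=\sum_{|s-t_j|\le R}E_j(s)\quad(1\le j\le N+1).$$

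For $t\le T$ we have $E_0(t)=E_{N+1}(t)=0$. We say that the run is *on schedule before time $t$* if

$$|E_j(s)|\le e^{6-|s-t_j|/(6P)}+T^{-4}\qquad\text{for all }s<t\text{ and }1\le j\le N, \tag{11}$$

$$\Phi_j=0\qquad\text{for all }j\ge1\text{ with }t_j+R<t. \tag{12}$$

Two lemmas, valid for every $\xi\in[\Gamma/4,1]^{N+1}$, imply the theorem.

**Lemma 1** *If $t\le T$ and the run is on schedule before time $t$, then (11) also holds for $s=t$.*

**Lemma 2** *If $j\ge1$, $t_j+R\le T$, and the run is on schedule before time $t_j+R$, then*

$$\xi_{j-1}-\tfrac14-o(1)\le\Phi_j/P\le\xi_{j-1}-\tfrac\Gamma2+o(1).$$

**Proof of Theorem 1:** Consider the map that replaces each $\xi_{j-1}$ by the projection of $\xi_{j-1}-\Phi_j(\xi)$ onto $[\Gamma/4,1]$. It is continuous, so it has a fixed point $\xi$ by Brouwer's theorem. At this point, $\Phi_j>0$ forces $\xi_{j-1}=\Gamma/4$, and $\Phi_j<0$ forces $\xi_{j-1}=1$. Whenever Lemma 2 applies, it excludes both cases, so $\Phi_j=0$. The run is trivially on schedule before time 1. By Lemma 1 and induction, it is on schedule before time $T+1$.

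In particular, $p_N(s)=E_N(s)\le e^{6-PM/3}+T^{-4}$ for $s\le T$. Comparing group $N$ with group 1 gives $\bar p_N\le e^{2-PM}$. Both bounds are below $\nu$ for large $N$, so $X_N(t)<\nu\sum_iX_i(t)$ for $t\le T$. Since $Q_{NN}\le1$ and $Q_{Ni}\le0$ for $i\ne N$,

$$b_N^{\mathrm T}z'(t)\le X_N(t)-\nu\sum_iX_i(t)<0\qquad(1\le t\le T).$$

The vector $\eta^{-1/2}(b_N,0,0)$ is an average of four columns of $A$. It therefore has positive inner product with every solution of (1). Hence no nonnegative combination of $y_0,\dots,y_{T-1}$ is a solution.

Finally, fix $P$ and take $N:=\lfloor\Gamma/(16\eta\tau^2\rho^2)\rfloor$ with $\rho$ small. The theorem follows from (8) and $T\ge N$. ■

### 4.3 Three estimates

The first estimate concerns the values

$$\ell_j^*(t):=\omega_j^*-\sum_iQ^*_{ji}W_i(t)$$

associated with an exact schedule.

**Lemma 3** *(a) If $1\le j<N-M$ and $|t-t_j|\le R$, then $\ell_j^*(t)-\ell_{j-1}^*(t)=(t-t_j)/P+o(1)$.*

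*(b) If $t\le T$ and $t\in I_i$, then for all $j$,*

$$\ell_j^*(t)-\ell_i^*(t)\le1-\min\Big\{\frac{\operatorname{dist}(t,[t_j,t_{j+1}])}{6P},\ \frac{PM}9\Big\}.$$

**Proof:** Let $\hat t:=1+(t-t_1)/\tau$, so that $\hat t=j$ when $t=t_j$ and $j\ge1$. Let $D_j:=\ell_{j+1}^*(t)-\ell_j^*(t)$. For $s<t$ we have $\partial_s\kappa=\log(t/s)-1$. Since $M\tau/t_1=P^{-2}$, it follows that

$$\kappa(t,s)-\kappa(t,s')=(1+O(P^{-2}))\big((t-s)_+-(t-s')_+\big) \tag{13}$$

whenever $t_1\le s\le s'$ and $t\le s+3M\tau$. Define

$$\Psi(y):=2\int_0^1\min\{(y-u)_+,1\}\,du .$$

This function equals $0$, $y^2$, $2-(2-y)^2$ and $2$ on $(-\infty,0]$, $[0,1]$, $[1,2]$ and $[2,\infty)$, respectively.

*Neighboring groups.* Let $1\le j<N$ and $\hat t\le j+M$. Then

$$D_j=d(W_j-W_{j+1})-G_j,\qquad G_j:=\begin{cases}P&\text{if }j\le M,\\ \gamma W_{j-M}&\text{if }j>M.\end{cases} \tag{14}$$

Suppose that $|\hat t-j|\le M/2$. We use (13), $d\tau^2=2P$ and $M\ge P^2$. The first term in (14) is $P\Psi(\hat t-j)+O(1/P)$. For $j>M$ we have $G_j=P(1+(\hat t-j)/M)+O(1/P)$. Thus

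$$D_j=P\Big(\Psi(\hat t-j)-1-[j>M]\frac{\hat t-j}M\Big)+O(1/P). \tag{15}$$

In the same range, it follows that

$$\begin{aligned}D_j&\le-\tfrac P2\min\{j+1-\hat t,\,1\}+o(1)&&\text{if }\hat t\le j+1,\\ D_j&\ge\ \ \ \tfrac P2\min\{\hat t-j-1,\,1\}-o(1)&&\text{if }\hat t\ge j+1.\end{aligned} \tag{16}$$

Now let $j=0$. For $t\le t_1$,

$$D_0=-d_0\big(W_0(t_1)-W_0(t)\big)=-\frac{t_1^2-t^2}{2Pt_1}+O(1/P). \tag{17}$$

For $t\ge t_1$ we have $d_0(W_0(t)-W_0(t_1))=d\tau\kappa(t,t_1)$, and so

$$D_0=d\sum_{s\in I_1}\big(\kappa(t,t_1)-\kappa(t,s)\big)+\gamma\sum_{l=1}^{M+1}W_l(t).$$

By (13), the first term is $P(\Psi(\hat t)-1)+O(1/P)$ for $1\le\hat t\le M/2$. The second is nonnegative, and it is $O(1/P)$ for $\hat t\le2$. So for $j=0$, formula (15) holds when $1\le\hat t\le2$, and the second line of (16) holds when $1\le\hat t\le M/2$.

Part (a) follows from (15) and (17), because $\Psi(1+y)=1+2y+O(y^2)$ and $P(R/\tau)^2=o(1)$.

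*Later groups.* Let $j>i$. If $i=0$, then $\ell_j^*-\ell_0^*=D_0-P\min\{j-1,M\}$, and (b) follows from (17). If $i\ge1$ and $j\le i+M/2$, summing (16) gives

$$\ell_j^*-\ell_i^*\le-\tfrac P2(j-\hat t)+o(1)(j-i)\le1-\tfrac P3(j-\hat t)=1-\frac{t_j-t}{6P}.$$

At $j=i+M/2$ this is at most $1-PM/9$. Larger $j$ satisfy the latter bound too, because $D_l=-G_l\le0$ for $l>i$ by (14).

*Earlier groups.* Let $j<i$. If $\hat t\le j+M/2$, summing (16) gives

$$\ell_j^*-\ell_i^*\le-\tfrac P2(\hat t-j-1)+o(1)(i-j)\le1-\frac{t-t_{j+1}}{6P}. \tag{18}$$

For $\hat t>j+M/2$ we use two observations.

First, $\ell_j^*(t)$ is nonincreasing for $t\ge t_{j+1}$. This is clear for $j=0$. For $j\ge1$,

$$\ell_j^*(t+1)-\ell_j^*(t)\le\log(1+1/t)\Big(-dB_j+\gamma\sum_{1\le l\le N,\ |l-j|\le M}B_l\Big)\le0.$$

The last step holds because $B_l$ is affine in $l\ge1$ and its affine extension is positive for $l\ge1-M$. The sum is therefore at most $(2M+1)B_j$.

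Second, let $l\ge M/2$ and $s\in I_l$. By (13), $W_{l'}(s)=(1+O(P^{-2}))\tau^2(l-l'+O(1))$ for $\max\{1,l-M\}\le l'\le l$. Hence

$$\frac{\ell_l^*(s)}{PM}=\Big(1-\frac lM\Big)_++\frac12\min\Big\{\frac lM,1\Big\}^2+o(1)\in\Big[\frac12-o(1),\ \frac58+o(1)\Big].$$

Apply the first inequality in (18) at time $t_{j+M/2}$. The two observations give

$$\ell_j^*(t)\le\ell_j^*(t_{j+M/2})\le\big(\tfrac58-\tfrac14+o(1)\big)PM\le\ell_i^*(t)-\tfrac19PM. \qquad ■$$

The second estimate compares the actual run with the exact schedule.

**Lemma 4** *If $t\le T$ and the run is on schedule before time $t$, then for all $j$,*

$$\ell_j(t)=\ell_j^*(t)+\tfrac\Gamma2[j\text{ odd}]-(\xi_j+o(1))V_j(t)+o(1).$$

**Proof:** We have $p_i(s)=[s\in I_i]+E_i(s)-E_{i+1}(s)$. So (11) gives $\sum_{s<t}p_i(s)\le|I_i|+O(P)$. Also, $\sum_i|Q_{ji}|\,|I_i|=O(1/P)$ for every $j$. By (5), replacing $h$ by $\kappa$ and dropping $\bar p$ therefore changes $\ell_j(t)$ by $O(1/P)$.

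Put $U_i:=\sum_{s<t}\kappa(t,s)E_i(s)$, so that $U_0=U_{N+1}=0$. It remains to show that

$$\sum_iQ_{ji}(U_i-U_{i+1})=o(1)(1+V_j(t)). \tag{19}$$

We claim that

$$|U_i|\le\kappa(t,t_i)+O(PR)\qquad(1\le i\le N). \tag{20}$$

If $t\le t_i+R$, this follows from (11) and $\kappa(t,s)\le t-s\le R+|s-t_i|$.

If $t>t_i+R$, then (11) and (12) give $\sum_{s<t}E_i(s)=o(1)$. Moreover, for $s<t$,

$$|\kappa(t,s)-\kappa(t,t_i)|=\Big|(s-t_i)\log\frac t{t_i}+s\log\frac{t_i}s\Big|\le|s-t_i|\Big(1+2\log\frac t{t_i}\Big).$$

Using (11) again, we get

$$|U_i|\le o(1)\kappa(t,t_i)+O(P^2)\big(1+\kappa(t,t_i)/t_i\big).$$

Since $P^2/t_i=o(1)$, this proves (20).

For $j=0$, the left side of (19) is $-Q_{00}U_1$. Its absolute value is at most $O(1/P)(\log(t/t_1))_++o(1)$. This suffices, since $B_0\ge W_0(t_1)$ implies $V_0(t)\ge(\log(t/t_1))_+$.

For $j\ge1$, the sum over the band telescopes, and the left side of (19) equals

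$$(d+O(\tau^{-2}))(U_j-U_{j+1})-\gamma\big(U_{\max\{1,j-M\}}-U_{\min\{N,j+M\}+1}\big).$$

If $i\ge1$ and $|i-j|\le M+1$, then $\kappa(t,t_i)\le2\kappa(t,t_j)+(t_j-t_i)_+$. By (20), the last display is bounded in absolute value by

$$O(d)\kappa(t,t_j)+O(dPR)+O(\gamma M\tau)=O(d)\kappa(t,t_j)+o(1).$$

Finally, $\kappa(t,t_j)\le W_j(t)/\tau+\tau\le\tau(V_j(t)+1)$ and $d\tau=1/P$. This proves (19). ■

The third estimate describes the oscillation. This is where $\eta>4/3$ is used.

**Lemma 5** *We have $|\zeta(t)|\le5\sqrt\varepsilon$ for all $t$. Under the hypotheses of Lemma 2, the following also hold.*

*(a) If $j$ is even, then $\zeta(t)=o(1)$ for $|t-t_j|\le R$.*

*(b) If $j$ is odd, then $|\zeta(t)|\ge\varepsilon/4$ for $t_j-R\le t\le t_j-50P$.*

**Proof:** Let $f_t:=|\zeta(t)|$, and let $q_t$ be the total weight of the odd groups. For $0\le x\le1/2$ we have $x-x^3/3\le\tanh x\le x-x^3/4$. So as long as $f_t\le5\sqrt\varepsilon$,

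$$3\varepsilon(1-q_t)-6\varepsilon^2-3f_t^2\ \le\ 3\lambda_t-4\ \le\ 6\varepsilon(1-q_t)-3\varepsilon^2q_t-f_t^2 . \tag{21}$$

In particular, $\lambda_t=4/3+O(\varepsilon)$.

The initial value is

$$\zeta(1)=\tfrac12\sum_i\bar p_i\sigma_i\tanh(\sigma_i\sqrt\varepsilon)-\sqrt\varepsilon=-\big(\tfrac13+O(\varepsilon)\big)\sqrt\varepsilon .$$

By (10), the ratios $\zeta(t)/\zeta(1)$ for $t=2,3,4,5$ are

$$-\tfrac13,\quad-\tfrac19,\quad\tfrac1{135},\quad-\tfrac1{135},$$

each up to $O(\varepsilon)$. For $t\ge4$, both $\alpha_t$ and $\beta_t$ are positive while (21) applies. So the signs keep alternating, and $(t+2)f_{t+1}=\alpha_tf_t+\beta_tf_{t-1}$.

For $t\ge5$ put $u_t:=f_t+\beta_tf_{t-1}/(t+1)$. Since $\alpha_{t-1}-\beta_t=(t-1)\lambda_{t-1}-t>0$, we have $f_t\le u_t\le2f_t$. Substitution gives

$$(t+2)u_{t+1}=(t+1)u_t+\big((t+\tfrac23)(3\lambda_t-4)-\tfrac{10}3\big)f_t .$$

Hence

$$\frac{u_{t+1}}{u_t}=1+\chi_t(3\lambda_t-4)-\frac{\vartheta_t}{t+2},\qquad\tfrac25\le\chi_t\le1,\quad0\le\vartheta_t\le5. \tag{22}$$

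By (21), $u_{t+1}>u_t$ requires $f_t^2<6\varepsilon$, and in that case $u_{t+1}\le(1+6\varepsilon)2\sqrt{6\varepsilon}\le5\sqrt\varepsilon$. Since $u_5\le\sqrt\varepsilon$, induction shows that $f_t\le u_t\le5\sqrt\varepsilon$ for all $t\ge5$. Thus (21) and (22) always apply. They also give $u_{t+1}\ge u_t/4$.

Let $t\in I_i$ with $i<j$. Then $1-p_i(t)=|E_i(t)|+|E_{i+1}(t)|$. By (11), this is below $1/2$ when $t$ is at distance at least $50P$ from every $t_l$ with $l\ge1$. It is $o(1)$ when that distance is at least $R$.

(a) By (21) and (22), we always have $u_{t+1}\le e^{6\varepsilon}u_t$. When $q_t\ge1-\varepsilon/10$ we have $u_{t+1}\le e^{-\varepsilon^2/2}u_t$. The latter condition holds on $[t_{j-1}+R,\,t_j-R]$. So for $|t-t_j|\le R$,

$$u_t\le\exp\big(-\tfrac12\varepsilon^2(\tau-2R)+12\varepsilon R\big)=o(1).$$

(b) Let $t\ge\varepsilon^{-3}$. By (21) and (22), the ratio $u_{t+1}/u_t$ is at least $1/2$. It is at least $e^{-10\varepsilon^2}$ if $u_t\le\varepsilon$, and at least $e^{\varepsilon/2}$ if also $q_t\le1/2$. Thus $\bar u_t:=\min\{u_t,\varepsilon/2\}$ satisfies

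$$\bar u_{t+1}\ge e^{-10\varepsilon^2}\bar u_t\ \text{ always},\qquad \bar u_{t+1}\ge\min\{e^{\varepsilon/2}\bar u_t,\varepsilon/2\}\ \text{ if }q_t\le\tfrac12 .$$

We show by induction over odd $l\le j$ that $\bar u_t=\varepsilon/2$ on $[t_l-R,\,t_l-50P]$.

At time $\lceil\varepsilon^{-3}\rceil$, the value of $\bar u$ is bounded below by a positive constant that depends only on $\varepsilon$. From then until $t_1-50P$ we have $q_t\le1/2$. This proves the case $l=1$ for large $P$.

For $l\ge3$, between $t_{l-2}-50P$ and $t_{l-1}+50P$ the value of $\bar u$ shrinks by a factor of at most $e^{20\varepsilon^2\tau}$. After that, $q_t\le1/2$ until $t_l-50P$. This period includes at least $\tau/2$ steps before $t_l-R$. Since $\varepsilon\tau/4>20\varepsilon^2\tau$, these steps restore $\bar u$ to $\varepsilon/2$.

The claim now follows from $f_t\ge u_t/2$. ■

### 4.4 Completing the proofs

**Proof of Lemma 1:** Let $t\in I_i$. We have $V_i(t)\le1$, and $(\xi_j+o(1))V_j(t)\ge0$ for every $j$. By Lemma 5, the hyperbolic cosines in (9) lie in $[1,e]$. Lemmas 3(b) and 4 therefore give

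$$p_j(t)\le\frac{p_j(t)}{p_i(t)}\le\exp\Big(5-\min\Big\{\frac{\operatorname{dist}(t,[t_j,t_{j+1}])}{6P},\frac{PM}9\Big\}\Big).$$

Now $|E_j(t)|$ is the total weight of the groups scheduled on the opposite side of $t_j$ from $t$. Their distances from $t$ are $|t-t_j|+r\tau$ for $r=0,1,\dots$. Hence

$$|E_j(t)|\le\frac{e^{5-|t-t_j|/(6P)}}{1-e^{-P/3}}+(N+1)e^{5-PM/9}.$$

Since $M\ge2\log N$ and $T\le N^2$, this implies (11) at $s=t$ for large $P$. ■

**Proof of Lemma 2:** Let $|t-t_j|\le R$. Each $W_i$ is $|I_i|$-Lipschitz, so (7) gives $V_{j-1}(t)=1+o(1)$ and $V_j(t)=o(1)$. By (9) and Lemmas 3(a) and 4,

$$L(t):=\log\frac{p_j(t)}{p_{j-1}(t)}=\frac{t-t_j}P+\xi_{j-1}+(-1)^j\Big(J(|\zeta(t)|)-\frac\Gamma2\Big)+o(1).$$

By (11) and Lemma 1, all other groups have total weight $|E_{j-1}(t)|+|E_{j+1}(t)|=o(1)/R$. Therefore

$$\Phi_j=\sum_{|t-t_j|\le R}\big(S(L(t))-[t\ge t_j]\big)+o(1).$$

Since $R/P\to\infty$, Riemann sums give, uniformly for $|a|\le2$ and $0\le a'\le1$,

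$$\frac1P\sum_{|r|\le R}\Big(S\big(\tfrac rP+a-a'[r\le-50P]\big)-[r\ge0]\Big)=a-\int_{a-a'-50}^{a-50}S(r)\,dr+o(1). \tag{23}$$

We combine (23) with the monotonicity of $S$.

If $j$ is even, then $J(|\zeta(t)|)=o(1)$ by Lemma 5(a). So $\Phi_j/P=\xi_{j-1}-\Gamma/2+o(1)$, which gives both bounds.

If $j$ is odd, the lower bound follows from $J(|\zeta(t)|)\le1/4$. For the upper bound, Lemma 5(b) lets us use (23) with $a=\xi_{j-1}+\Gamma/2+o(1)\ge0$ and $a'=J(\varepsilon/4)$. The integral in (23) is then at least $\Gamma$. Hence $\Phi_j/P\le\xi_{j-1}-\Gamma/2+o(1)$. ■

**Proof of Corollary 1:** For (6) we have $z(1)=\eta A\mathbf 1/n$ and $h(t,s)=1+s\sum_{l=s}^{t-1}1/(l+1)$. So (5) still holds, and $\frac12\bar p_i$ becomes $\bar p_i$ in $X_i(t)$. Only the derivation of (22) has to be changed.

Now $\zeta(0)=-\sqrt\varepsilon$, $\zeta(1)=(1-\lambda_0)\zeta(0)$, and

$$(t+1)\zeta(t+1)=-(2t+1)(\lambda_t-1)\zeta(t)+t(\lambda_{t-1}-1)\zeta(t-1).$$

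The signs alternate from the start. With $u_t:=f_t+(\lambda_{t-1}-1)f_{t-1}$ we have $f_t\le u_t\le2f_t$, $u_1=(\frac23+O(\varepsilon))\sqrt\varepsilon$, and

$$(t+1)u_{t+1}=tu_t+\big((t+\tfrac23)(3\lambda_t-4)+\tfrac23\big)f_t .$$

This gives (22) for all $t\ge1$, and the rest of the proof is unchanged. ■

## 5 The upper bound and its constant

We return to the notation of (3) and an arbitrary $A$ satisfying Assumption 1. The excessive gap condition of [12] says that

$$\mathcal E_k:=F(z_k)+\frac{\|y_k\|^2+\|v_k\|^2}{2\mu_k}$$

is at most $\log n$. We show that this remains true up to an additive constant whenever $\mu_0\ge3/2$. As in [5], we use the smoothness of $F$.

**Lemma 6** *There is an absolute constant $C_1$ such that, for all $\eta>0$ and $k\ge0$,*

$$\mathcal E_k\le\log n+C_1\eta+\tfrac12(3\eta-4)_+k .$$

**Proof of Theorem 2:** Suppose that $y_k$ does not solve (1). Then $F(z_k)\ge0$. Both $y_k$ and $v_k$ lie in $A\Delta_n$, so their norms are at least $\rho(A)$ by (2). Multiplying the bound of Lemma 6 by $2\mu_0$ gives

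$$(k+1)^2\rho(A)^2\le2\mu_0\log n+4C_1+(6-4\mu_0)_+(k+1).$$

Solving for $k+1$ proves the theorem with $C_0=4C_1$. ■

**Proof of Lemma 6:** Put $\delta_k:=g_{k+1}-g_k$, $r_k:=g_k-v_k$ and $w_k:=\hat v_k-y_k$. Each has norm at most 2. The Hessian of $F$ is a covariance matrix of unit vectors, so $F$ is convex with a 1-Lipschitz gradient. The standard inequality for such functions and (3) give

$$F(z_{k+1})-F(z_k)\le-\frac{\theta_k}{\mu_{k+1}}\langle g_{k+1},\hat v_k\rangle-\frac12\|\delta_k\|^2 .$$

Write $\theta=\theta_k$. Using (3) and $v_{k+1}=\hat v_k+\theta\delta_k$, we obtain the identities

$$\|y_{k+1}\|^2-(1-\theta)\|y_k\|^2=\theta\|\hat v_k\|^2-\theta(1-\theta)\|w_k\|^2,$$

$$\|v_{k+1}\|^2-(1-\theta)\|v_k\|^2=2\theta\langle g_{k+1},\hat v_k\rangle-\theta\|\hat v_k\|^2+\theta^2\|\delta_k\|^2-\theta^2(1-\theta)\|r_k\|^2 .$$

Since $\theta_k^2/\mu_{k+1}=\eta(k+2)/(k+3)$, these three relations give

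$$2(\mathcal E_{k+1}-\mathcal E_k)\le\tfrac\eta4H_k+\big(\tfrac{3\eta}4-1\big)\|\delta_k\|^2, \tag{24}$$

where

$$H_k:=\frac{k-1}{k+3}\|\delta_k\|^2-\frac{4(k+1)(k+2)}{(k+3)^2}\|r_k\|^2-\frac{2(k+1)(k+2)}{k+3}\|w_k\|^2 .$$

Also, $\mathcal E_0\le\log n+\eta$. So it suffices to bound the partial sums of $H_k$ above by an absolute constant.

We have $H_0\le0$. For $k\ge1$,

$$H_k\le\Big(1-\frac4k\Big)\|\delta_k\|^2-\Big(4-\frac{12}k\Big)\|r_k\|^2-2k\|w_k\|^2+O(k^{-2}).$$

The updates give

$$\delta_k=\frac{k+3}{k+1}r_{k+1}-r_k,$$

$$w_{k+1}-(1-\theta_k)w_k=\theta_{k+1}r_{k+1}+\theta_k\delta_k=\frac2k(2r_{k+1}-r_k)+O(k^{-2}).$$

By the Cauchy–Schwarz inequality, the second relation implies

$$k\|w_k\|^2+(k+1)\|w_{k+1}\|^2\ge\frac2k\|2r_{k+1}-r_k\|^2-O(k^{-2}).$$

Split each term $2k\|w_k\|^2$ between its two neighboring pairs, and substitute the formula for $\delta_k$. Each partial sum of $H_k$ is then at most $O(1)$ plus the corresponding sum of

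$$\Big(1-\frac8k\Big)\|r_{k+1}\|^2-2\Big(1-\frac6k\Big)\langle r_{k+1},r_k\rangle-\Big(3-\frac6k\Big)\|r_k\|^2 .$$

For $k\ge6$, the inequality $-2\langle r_{k+1},r_k\rangle\le\|r_{k+1}\|^2+\|r_k\|^2$ bounds this expression by $2\|r_{k+1}\|^2-2\|r_k\|^2$. These bounds telescope, so the partial sums of $H_k$ are at most $O(1)$. Summing (24) completes the proof. ■

**Proof of Theorem 3:** Repeating all columns equally often changes neither $\rho(A)$ nor the iterates $y_k$. So the examples of Theorem 1 may be assumed to have $n\to\infty$, with $n$ still polynomial in $1/\rho$. This settles the case $\mu_0<3/2$.

For $\mu_0\ge3/2$, the upper bound is Theorem 2. For the lower bound, fix $0<\rho\le1/2$ and let $n$ be odd with $(n-1)\rho^3>2$. Take $(n-1)/2$ copies of each of $(\rho,0,\pm\sqrt{1-\rho^2})$, together with the column $a_n:=(-\rho^2,\sqrt{1-\rho^4},0)$. The vector $(1,2\rho,0)$ shows that $\rho(A)\ge\rho/\sqrt{1+4\rho^2}$.

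Let $p_k$ be the last entry of $x_{\mu_k}(y_k)$. By symmetry,

$$y_k=(1-\pi_k)(\rho,0,0)+\pi_ka_n,$$

where $\pi_k$ is a convex combination of $1/n,p_0,\dots,p_{k-1}$. If $\pi_k\le\rho^3/2$, then $-\rho^3\le a_n^{\mathrm T}y_k\le0$, and $a_j^{\mathrm T}y_k\le\rho^2$ for $j<n$. In that case $y_k$ is not a solution, and

$$p_k\le\frac{e^{\rho^2(1+\rho)/\mu_k}}{n-1}.$$

The right side is at most $\rho^3/2$ as long as $(k+2)^2\rho^2(1+\rho)\le2\mu_0\log((n-1)\rho^3/2)$. By induction,

$$K(A,\mu_0)\ge\frac1\rho\sqrt{\frac{2\mu_0\log((n-1)\rho^3/2)}{1+\rho}}-2 .$$

Letting $n\to\infty$ and then $\rho\to0$ gives the constant $\sqrt{2\mu_0}$. ■
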